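# A Dichotomy for Monotone Multi-risk Extended Markov Ratio Decision Processes: Smooth Aggregators Are Tractable if Submodular and NP-Hard Otherwise

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-risk Extended Markov Ratio Decision Process (EMRDP) asks for a policy that maximizes reward divided by a concave aggregate of $m$ risks. It is monotone if raising the action at any state raises every risk. Monotonicity makes the single-risk problem strongly polynomial, and the same has been claimed for any fixed number of risks. We show that, from two risks on, the complexity of irreducible monotone EMRDPs depends on the aggregator. If it is submodular and given by an exact value oracle, we find an optimal policy in a number of arithmetic operations polynomial in the numbers of states, actions and risks and in the bit size of the dynamics. For every non-submodular aggregator that is three times continuously differentiable and polynomial-time computable, optimization is NP-hard, whether exact or to an accuracy given in binary. This holds with two actions, for any fixed rational discount factor and for average reward. We also prove, with no complexity assumption, that deterministic algorithms for general two-risk aggregators need exponentially many evaluations. The earlier claim therefore fails in general.

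## 1 Introduction

Planning in a Markov Decision Process (MDP) often has to weigh reward against several kinds of exposure. Ratio objectives, which go back to Derman (1962), do so by measuring reward per unit of risk. Zadorojniy, Osogami, and Davidovich (2023) introduced the Extended Markov Ratio Decision Process (EMRDP), whose denominator is a concave power of one risk. Zadorojniy, Davidovich, and Osogami (2025) allowed a general concave aggregator $\varphi(\alpha_1,\dots,\alpha_m)$ of $m$ risks.

The central question is when such objectives can be optimized efficiently. Ordinary MDPs with a fixed discount factor are strongly polynomial (Ye 2011), but non-linear criteria can be much harder. Constraining the variance of the total reward is NP-hard (Mannor and Tsitsiklis 2011). Over general polytopes, so is minimizing a quadratic with one negative eigenvalue (Pardalos and Vavasis 1991) or a product of two linear functions (Matsui 1996). For the Sharpe ratio, Ma, Liu, and Xia (2025) give globally convergent policy iteration methods.

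The two EMRDP papers propose *monotonicity* as a way to tractability: the actions are ordered, and a higher action is always riskier. With one risk, this gives a strongly polynomial algorithm. With several risks, Zadorojniy, Davidovich, and Osogami (2025) traverse a triangulation of the risk space obtained from Walkup and Wets (1969). Their Theorems 8 and 10 state that this solves every monotone instance with $n$ states and $k$ actions in $O(n^{2m+3}k^{m+1})$ operations, for fixed $m$.

In this work, we show that this statement fails in general, and we determine the smooth, efficiently computable aggregators for which monotonicity does give tractability. The condition is submodularity, $\partial_i\partial_j\varphi\le 0$ for $i\ne j$: no risk increases the marginal cost of another. For monotone instances under the standard EMRDP assumptions, we prove the following.

- Every submodular aggregator admits a polynomial algorithm. With an exact value oracle, the operation count is only linear in $m$ (Theorem 6).
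- One positive mixed derivative, at one point, makes the problem NP-hard for a smooth, efficiently computable aggregator (Theorem 8).
- With two risks and a general aggregator given by an oracle, deterministic algorithms need $2^{\Omega(n)}$ queries (Theorem 9).

The boundary is sharp within natural families. For rational $\omega\in(0,1)$ and $m\ge2$, the aggregator $(\sum_i\alpha_i^\omega)^q$ is tractable for rational $q\in(0,1]$ and NP-hard for rational $q\in(1,1/\omega]$. The power aggregator of the earlier work, $q=1$, lies exactly on the boundary.

Two limits should be noted. Our operation count does not depend on the numerical values of the rewards, risks or aggregator, but it does depend on the bit size of the dynamics, so we do not claim full strong polynomiality. Our hardness results concern high accuracy, and do not exclude approximation schemes such as those known for low-rank objectives (Goyal and Ravi 2013).

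Both directions build on classical ideas. The algorithm carries the Lovász extension (Lovász 1983), and its minimization by the ellipsoid method (Grötschel, Lovász, and Schrijver 1988), from the cube to the polytope of occupation measures. Ordinary submodular minimization does not apply directly, because even the expected reward need be neither submodular nor supermodular in the policy. The hardness proof places assignments on a parabola, in the tradition of Pardalos and Vavasis (1991) and Matsui (1996). It generates the parabola by repeated folding, as in Ben-Tal and Nemirovski (2001) and Yarotsky (2017). The new step is a fold that respects monotonicity and works for arbitrarily weak complementarity between two risks. Submodularity is also a known tractability boundary in valued constraint satisfaction (Cohen et al. 2006). There, a non-submodular term may be applied to many tuples of variables. Here it is applied once.

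The argument runs as follows. Chains of deterministic policies triangulate the occupation polytope (Lemma 1). A submodular aggregator interpolates to a convex function on this triangulation (Theorem 5), which yields the algorithm (Theorem 6). In the other direction, a monotone folding process (Lemma 3) encodes satisfiability in a quadratic model (Proposition 7). That model embeds near any point with a positive mixed derivative (Lemma 4), which gives both lower bounds.

## 2 Background

### Markov Decision Processes

We consider an MDP with $n$ states, ordered actions $a_1<\dots<a_k$, transition probabilities $P(s'\mid s,a)$, initial distribution $\nu$, and discount factor $\beta\in(0,1]$. The value $\beta=1$ stands for average reward. The *occupation polytope* $\Omega$ consists of all $\rho\in\mathbb R^{nk}_{\ge0}$ with $\mathbf 1^\top\rho=1$ and

$$\sum_a\rho(s',a)-\beta\sum_{s,a}P(s'\mid s,a)\rho(s,a)=(1-\beta)\nu(s')\quad\text{for all }s'.\tag{1}$$

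Given a reward vector $r$ and risk vectors $d_1,\dots,d_m\in\mathbb R^{nk}$, put

$$\mathfrak r(\rho)=r^\top\rho,\qquad \boldsymbol\alpha(\rho)=(d_1^\top\rho,\dots,d_m^\top\rho).$$

A stationary policy $\pi$ has an occupation measure $\rho^\pi\in\Omega$, and we abbreviate $\mathfrak r(\rho^\pi)$ and $\boldsymbol\alpha(\rho^\pi)$ to $\mathfrak r(\pi)$ and $\boldsymbol\alpha(\pi)$. For deterministic $\pi$, let $\pi^{s,a}$ be the policy obtained by changing the action at $s$ to $a$. Vector inequalities are componentwise.

We use the four assumptions of Zadorojniy, Davidovich, and Osogami (2025).

**Assumption 1** (Uniqueness). *For every $\boldsymbol\alpha$, the program $\max\{\mathfrak r(\rho)\mid\rho\in\Omega,\ \boldsymbol\alpha(\rho)=\boldsymbol\alpha\}$ has at most one optimal solution.*

**Assumption 2** (Irreducibility). *The Markov chain of each deterministic policy is irreducible.*

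**Assumption 3** (Positiveness). *We have $\mathfrak r\ge0$ and $\boldsymbol\alpha>0$ on $\Omega$.*

**Assumption 4** (Monotonicity). *We have $\boldsymbol\alpha(\pi^{s,a_1})<\dots<\boldsymbol\alpha(\pi^{s,a_k})$ for every deterministic $\pi$ and every state $s$.*

Under Assumption 2, the map $\pi\mapsto\rho^\pi$ is a bijection onto $\Omega$, and the vertices of $\Omega$ are the deterministic policies (Altman 1999). Moreover, every point of $\Omega$ gives positive mass to every state. Hence, for deterministic $\pi$, the measure $\rho^\pi$ is the only point of $\Omega$ with support $\{(s,\pi(s))\}_s$.

### Two Algorithmic Tools

A *separation oracle* for a set $K$ receives a rational point $y$. It either confirms that $y\in K$ or returns a rational vector $g$, of polynomial bit size, with $g^\top z>g^\top y$ for all $z\in K$.

**Theorem 1** (Grötschel, Lovász, and Schrijver 1988, Lemma 6.2.4 and Theorem 6.4.1). *Let $K\subset\mathbb R^D$ be a non-empty polytope whose vertices have bit size at most a given number $L$. Using a separation oracle, a point of $K$ can be found in time polynomial in $D$ and $L$.*

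**Theorem 2** (Frank and Tardos 1987). *Given a vector $g$ of dimension $D$ and a positive integer $M$, one can compute an integer vector $\bar g$ such that $\operatorname{sign}(\bar g^\top z)=\operatorname{sign}(g^\top z)$ for all integer $z$ with $\|z\|_1<M$. The bit size of $\bar g$ and the number of arithmetic operations are polynomial in $D$ and $\log M$.*

The procedure of Theorem 2 accesses $g$ only by rescaling it, reading polynomially many leading bits, and subtracting integer vectors. It therefore applies to real $g$ when we count arithmetic operations and comparisons.

## 3 Monotone Multi-risk Extended Markov Ratio Decision Processes

**Definition 1.** *A* risk aggregator *is a concave function $\varphi:\mathbb R^m_{>0}\to\mathbb R_{>0}$ such that $\boldsymbol\alpha<\boldsymbol\alpha'$ implies $\varphi(\boldsymbol\alpha)<\varphi(\boldsymbol\alpha')$. It is* submodular *if*

$$\varphi(\boldsymbol\alpha\vee\boldsymbol\alpha')+\varphi(\boldsymbol\alpha\wedge\boldsymbol\alpha')\le\varphi(\boldsymbol\alpha)+\varphi(\boldsymbol\alpha')$$

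*for all $\boldsymbol\alpha,\boldsymbol\alpha'$, where $\vee$ and $\wedge$ are the componentwise maximum and minimum. It is* smooth *if it is of class $C^3$. It is* computable *if its value at a rational point can be approximated within $\varepsilon$ in time polynomial in the bit sizes of the point and of $\varepsilon$.*

A smooth aggregator is submodular exactly when $\partial_i\partial_j\varphi\le0$ everywhere for all $i\neq j$ (Topkis 1978). The EMRDP objective and its optimal value are

$$J(\rho)=\frac{\mathfrak r(\rho)}{\varphi(\boldsymbol\alpha(\rho))},\qquad J^*=\max_{\rho\in\Omega}J(\rho).\tag{2}$$

The convex function $\mathfrak r-J^*\varphi(\boldsymbol\alpha)$ attains its maximum, zero, at a vertex of $\Omega$. Thus some deterministic policy is optimal.

The problem *Monotone EMRDP*$(\varphi)$ takes a rational instance satisfying Assumptions 1–4 and a rational $\varepsilon>0$ in binary. It asks for a policy with $J\ge J^*-\varepsilon$. The accuracy parameter accommodates irrational values of $\varphi$. When $\varphi$ is a rational function with rational coefficients, a sufficiently small $\varepsilon$ of polynomial bit size forces a deterministic answer to be exactly optimal.

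**Theorem 3** (Dichotomy). *Let $\varphi$ be a smooth, computable risk aggregator. If $\varphi$ is submodular, Monotone EMRDP$(\varphi)$ is solvable in polynomial time. Otherwise it is NP-hard.*

The two directions are Theorems 6 and 8. Smoothness matters in the second: the aggregator $\min(\alpha_1,\alpha_2)$ is not submodular, but it reduces to two linear-fractional programs.

**Corollary 4.** *Fix $m\ge2$ and rationals $\omega\in(0,1)$ and $q\in(0,1/\omega]$. For $\varphi=(\sum_i\alpha_i^\omega)^q$, Monotone EMRDP$(\varphi)$ is polynomial if $q\le1$ and NP-hard if $q>1$.*

*Proof.* The function is the power $\omega q\le1$ of the concave function $(\sum_i\alpha_i^\omega)^{1/\omega}$, so it is an aggregator. Its mixed derivatives have the sign of $q-1$. ∎

The tractable side also contains the power aggregators $\sum_i\alpha_i^{\omega_i}$ with $\omega_i\in(0,1]$, and $\log\det(I+\sum_i\alpha_iM_i)$ for non-zero positive semidefinite $M_i$. The geometric and harmonic means of two risks are on the hard side.

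## 4 A Triangulation of the Occupation Polytope

Throughout this section, Assumption 2 holds. We use a triangulation of $\Omega$ that does not depend on rewards or risks. It is the analogue of the staircase triangulation of a product of simplices (De Loera, Rambau, and Santos 2010). Related decompositions of randomized policies appear in Feinberg and Rothblum (2012).

### Chains of Policies

Order deterministic policies by $\pi\le\pi'$ if $\pi(s)\le\pi'(s)$ for all $s$. A maximal chain has $N+1$ members, where $N=n(k-1)$. Each of its steps raises the action at one state by one position.

**Lemma 1.** *Every $\rho\in\Omega$ has a unique representation $\rho=\sum_tw_t\rho^{\pi_t}$ with positive weights and a chain $\pi_1<\pi_2<\cdots$. The weights sum to one, and the representation is computable in polynomial time.*

*Proof.* Let $\pi_1$ take the least action in the support of $\rho$ at each state. Let $w_1>0$ be the largest number with $\rho-w_1\rho^{\pi_1}\ge0$. The remainder has total mass $1-w_1$. If it is non-zero, dividing it by $1-w_1$ gives a point of $\Omega$ whose least policy is strictly above $\pi_1$. Repeating this step ends after at most $N+1$ rounds.

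In any chain representation, the first policy must be $\pi_1$, since the support of $\rho$ is the union of the supports in the chain. Some state-action pair is used only by the first policy, so its weight must be $w_1$. Uniqueness follows by induction. ∎

By uniqueness, the occupation measures of a chain are affinely independent, and the relative interiors of the resulting simplices partition $\Omega$. Faces correspond to subchains. These simplices therefore triangulate $\Omega$, which has dimension $N$.

Write $f(\pi)=\varphi(\boldsymbol\alpha(\pi))$ for deterministic $\pi$, and use Lemma 1 to define

$$\hat f(\rho)=\sum_tw_tf(\pi_t).\tag{3}$$

This function is continuous on $\Omega$ and affine on every simplex.

### Convexity

We need a standard property of submodular functions on boxes (cf. Tawarmalani, Richard, and Xiong 2013).

**Lemma 2.** *Let $\varphi$ be a submodular aggregator and let $0<x\le y$. Some affine function is at most $\varphi$ on the box $[x,y]$ and equals $\varphi$ at $x$ and at $y$.*

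*Proof.* Put $z^i=(y_1,\dots,y_i,x_{i+1},\dots,x_m)$. For $u\in[x,y]$, write $u_i=x_i+t_i(y_i-x_i)$, with $t_i=0$ if $x_i=y_i$. Submodularity and then concavity give

$$\begin{aligned}\varphi(u)-\varphi(x)&=\sum_i\big[\varphi(u_{<i},u_i,x_{>i})-\varphi(u_{<i},x_i,x_{>i})\big]\\&\ge\sum_i\big[\varphi(y_{<i},u_i,x_{>i})-\varphi(z^{i-1})\big]\\&\ge\sum_it_i\big[\varphi(z^i)-\varphi(z^{i-1})\big].\end{aligned}$$

The last expression is affine in $u$, and equality holds at $u=x$ and $u=y$. ∎

**Theorem 5.** *Under Assumptions 2–4, if $\varphi$ is submodular, then $\hat f$ is convex on $\Omega$.*

*Proof.* Call a simplex of dimension $N-1$ a *wall*. It is obtained by deleting one policy from a maximal chain. Suppose that this policy is the first or the last, or that its two adjacent steps raise the same state. Then the remaining policies all miss some state-action pair, so the wall lies in the boundary of $\Omega$.

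Otherwise, the two steps raise different states. Exactly two maximal chains then contain the wall. They pass through

$$\pi_{00}<\pi_{10}<\pi_{11}\qquad\text{and}\qquad\pi_{00}<\pi_{01}<\pi_{11}.$$

Write $\rho_{ij}$, $\boldsymbol\alpha_{ij}$ and $f_{ij}$ for the corresponding quantities. Let $e_1$ and $e_2$ be the state-action pairs that $\pi_{10}$ and $\pi_{01}$, respectively, use and $\pi_{00}$ does not. Set

$$\lambda_1=\rho_{11}(e_1)/\rho_{10}(e_1)>0,\qquad\lambda_2=\rho_{11}(e_2)/\rho_{01}(e_2)>0.$$

We claim that

$$\rho_{11}+(\lambda_1+\lambda_2-1)\rho_{00}=\lambda_1\rho_{10}+\lambda_2\rho_{01}.\tag{4}$$

The difference of the two sides satisfies the homogeneous equations of $\Omega$. It vanishes at $e_1$ and $e_2$, so its support lies in that of $\rho_{00}$. If it were non-zero, adding a small multiple of it to $\rho_{00}$ would give a second point of $\Omega$ with the same support. This proves (4).

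By Assumption 4, both $\boldsymbol\alpha_{10}$ and $\boldsymbol\alpha_{01}$ lie in the box $[\boldsymbol\alpha_{00},\boldsymbol\alpha_{11}]$. Map (4) to risk space and apply the affine function of Lemma 2. This gives

$$f_{11}+(\lambda_1+\lambda_2-1)f_{00}\le\lambda_1f_{10}+\lambda_2f_{01}.\tag{5}$$

Let $\ell$ be the affine function that agrees with $\hat f$ on the simplex containing $\rho_{10}$. By (4) and (5), $\ell(\rho_{01})\le f_{01}$. Hence $\ell\le\hat f$ on the other simplex. The same holds with the two simplices exchanged. On their union, $\hat f$ is therefore the maximum of its two affine pieces.

A segment between two generic interior points of $\Omega$ avoids all simplices of dimension below $N-1$. Along it, $\hat f$ is locally convex, and hence convex. Continuity extends this to all segments. ∎

## 5 Solving the Submodular Case

### Algorithm Description

Let $K$ be the convex hull of the occupation measures of the optimal deterministic policies. Algorithm 1 acts as a separation oracle for $K$, although it does not know $J^*$. It always answers that the query lies outside $K$. We will show that it can be wrong only after it has recorded an optimal policy.

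**Algorithm 1:** $\mathrm{Cut}(\rho)$

1. If $\rho\notin\Omega$, return a violated constraint of $\Omega$.
2. Compute the chain of $\rho$ by Lemma 1, and extend it to a maximal chain $\pi_0<\dots<\pi_N$.
3. Record $\pi_0,\dots,\pi_N$ and their objective values.
4. Find $\ell\in\mathbb R^{nk}$ with $\ell^\top\rho^{\pi_t}=f(\pi_t)$ for all $t$.
5. Set $\theta=r^\top\rho/\ell^\top\rho$ and $g=r-\theta\ell$.
6. Return $g$, rounded by Theorem 2 so as to preserve the sign of $g^\top(\rho^\pi-\rho)$ for every deterministic $\pi$.

The system in Line 4 is solvable because affinely independent probability vectors are linearly independent.

### Correctness and Complexity

**Theorem 6.** *Let $\varphi$ be a submodular aggregator, let Assumptions 2–4 hold, and let $(P,\nu,\beta)$ be rational with total bit size $L$.*

*(i) Given an exact value oracle for $\varphi$, an optimal deterministic policy can be found with $\operatorname{poly}(n,k,L)$ oracle calls and $m\cdot\operatorname{poly}(n,k,L)$ arithmetic operations and comparisons. The polynomials do not depend on $m$, $r$, $d_1,\dots,d_m$ or $\varphi$.*

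*(ii) If $\varphi$ is fixed and computable, Monotone EMRDP$(\varphi)$ is solvable in polynomial time.*

*Proof.* (i) Consider a query $\rho\in\Omega$. The linear function $\ell$ agrees with $\hat f$ on a full-dimensional simplex. By Theorem 5, $\ell^\top\rho^\pi\le f(\pi)$ for every deterministic $\pi$. Also, $\theta\ge0$ is a weighted average of the values $J(\pi_t)$, and $g^\top\rho=0$. For every optimal deterministic $\pi$, it follows that

$$g^\top(\rho^\pi-\rho)=\mathfrak r(\pi)-\theta\,\ell^\top\rho^\pi\ge(J^*-\theta)f(\pi).\tag{6}$$

If the chain contains no optimal policy, then $\theta<J^*$, and $g$ separates $\rho$ from $K$.

Every $\rho^\pi$ has bit size $\operatorname{poly}(n,k,L)$. Each difference $\rho^\pi-\rho$ thus has a positive integer multiple whose bit size is polynomial in $n$, $k$, $L$ and the size of $\rho$. Theorem 2 therefore implements Line 6, and the rounded vector still separates.

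Run the algorithm of Theorem 1 with Algorithm 1 as its oracle. Stop it if it exceeds its guaranteed running time or receives the zero vector. If it outputs a point, call Algorithm 1 on that point too. Return the best recorded policy.

Suppose that no optimal policy is recorded. Then every oracle answer is valid for $K$, so the run outputs a point of $K$. The final call strictly separates this point from $K$, which is impossible. Hence the returned policy is optimal. The number $m$ enters only when computing the vectors $\boldsymbol\alpha(\pi_t)$, which gives the stated counts.

(ii) Positivity, monotonicity and concavity give

$$\min(1,\min_i\alpha_i)\,\varphi(\mathbf 1)\le\varphi(\boldsymbol\alpha)\le\max(1,\max_i\alpha_i)\,\varphi(\mathbf 1).$$

So all values $f(\pi)$ lie between computable positive bounds $f_{\min}$ and $f_{\max}$ of polynomial bit size. If the chain contains no $\varepsilon/2$-optimal policy, the right side of (6) is at least $\varepsilon f_{\min}/2$. It then suffices to return a rational approximation of $g$ with entrywise error at most $\varepsilon f_{\min}/8$. This needs only polynomially many bits of each $f(\pi_t)$.

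The argument of (i) shows that an $\varepsilon/2$-optimal policy is recorded. Comparing the recorded values to accuracy $\varepsilon/4$ completes the proof. ∎

These proofs use neither smoothness nor Assumption 1. They also remain valid if the inequalities in Assumption 4 are weak.

## 6 The Non-submodular Case

### A Quadratic Model

Suppose that $\partial_1\partial_2\varphi>0$ at some point. After rescaling, write the deviations of the first two risks as $T+X$ and $T-X$. The second-order part of $-\varphi$ is then proportional to $X^2+\gamma T^2$ with $0\le\gamma<1$, and weak monotonicity reads $|\Delta X|\le\Delta T$. We first prove hardness in this model. Lemma 4 makes the correspondence precise.

**Definition 2.** *A* process *is an acyclic, undiscounted MDP with a root and two actions,* low *and* high*, at each state. An action pays a rational triple $(X,T,B)$ and then moves to another state or stops, with rational probabilities. The process is* ordered *if the following holds for every deterministic policy and every state: switching that state from low to high changes the expected total payoff from it by a triple with $|\Delta X|\le\Delta T$.*

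If a policy $\pi$ has expected total payoff $(X,T,B)$ from the root, put

$$\Phi_\gamma(\pi)=X^2+\gamma T^2-B.\tag{7}$$

We write a triple $(X,T,B)$ as the affine expression $2Xx+2Tt-B$ in formal variables $x$ and $t$. Where we describe only one action at a state, the two actions are identical.

### The Folding Process

Fix an integer $b\ge1$ and a rational $\xi\in(0,1/4]$. The process $F$ has a root, states $p_j^\pm$ for $0\le j\le b$, and states $u_j^\pm$ for $1\le j\le b$. In the following table, $j\ge1$.

| State and action | Payoff | Next state |
|---|---|---|
| $p_0^\pm$ | $\pm x$ | stop |
| $u_j^\pm$, high | $2^{1-j}t$ | $p_{j-1}^\pm$ |
| $u_j^\pm$, low | $-2^{1-j}t$ | $p_{j-1}^\mp$ |
| $p_j^+$ | $-2^{-j}\xi^j$ | $u_j^+$ or $u_j^-$, equally likely |
| $p_j^-$ | $2^{-j}\xi^j$ | $p_{j-1}^+$ or $p_{j-1}^-$, equally likely |

Put $c_j=(2\xi)^j$ for $1\le j\le b$, and $c_{b+1}=0$. The root pays $-\sum_{j=1}^b\xi^{2j}$. For $1\le j\le b$, it moves to each of $p_j^+$ and $p_j^-$ with probability $c_j-c_{j+1}$. These probabilities sum to $4\xi\le1$, and otherwise it stops.

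For a deterministic policy, let $e_j^\pm=1$ if $u_j^\pm$ takes the high action, and $e_j^\pm=-1$ otherwise. Call level $j$ a *fold* if $e_j^+\ne e_j^-$, and a *reset* otherwise.

**Lemma 3.** *The process $F$ is ordered. The payoff of every deterministic policy satisfies $|X|+|T|\le1/3$ and*

$$B-X^2\ge(1-2\xi)^2T^2.\tag{8}$$

*If the policy has a reset, then $B-X^2\ge\xi^{2b}/4$. If it has none, then*

$$X=\sum_{j=1}^be_1^+\cdots e_j^+\,\xi^j,\qquad T=0,\qquad B=X^2.\tag{9}$$

*The $2^b$ values of $X$ in (9) are at least $\xi^b$ apart.*

*Proof.* Define affine expressions by $Y_0=x$, $h_0=0$, and

$$Z_j=\tfrac12\big[e_j^+(t+Y_{j-1})+e_j^-(t-Y_{j-1})\big],\qquad Y_j=Z_j-\xi^j,\qquad h_j=h_{j-1}+2^{-j}Z_j.$$

Thus $Z_j=e_j^+Y_{j-1}$ at a fold, and $Z_j=e_j^+t$ at a reset. We claim that the expected total payoffs are

$$v(p_j^\pm)=h_j\pm2^{-j}Y_j,\qquad v(u_j^\pm)=h_{j-1}+2^{1-j}e_j^\pm(t\pm Y_{j-1}).$$

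The first formula holds for $j=0$. If it holds for $j-1$, the table gives the second formula for $j$. It then gives

$$v(p_j^+)=h_{j-1}+2^{1-j}Z_j-2^{-j}\xi^j,\qquad v(p_j^-)=h_{j-1}+2^{-j}\xi^j,$$

which is the first formula for $j$.

Switching $u_j^\pm$ from low to high adds $2^{2-j}(t\pm Y_{j-1})$ to its value. The linear part of $Y_{j-1}$ is always $\pm x$ or $\pm t$. So $(\Delta X,\Delta T)$ is a non-negative multiple of $(\pm1,1)$ or $(0,1)$, and $F$ is ordered.

The value at the root is

$$\sum_j2(c_j-c_{j+1})h_j-\sum_j\xi^{2j}=\sum_j(2\xi^jZ_j-\xi^{2j})=\sum_j(Z_j^2-Y_j^2).$$

Split the levels into a possibly empty initial block of folds, and further blocks that each consist of a reset and the folds following it. At a fold, $Z_j^2=Y_{j-1}^2$, so the sum telescopes within each block.

The initial block contributes $x^2-(x-X)^2$, where $X$ is the sum in (9) restricted to that block. The $l$-th further block contributes $t^2-(t-T_l)^2$, where $T_l$ is a signed sum of the numbers $\xi^j$ in the block. Consequently,

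$$T=\sum_lT_l,\qquad B=X^2+\sum_lT_l^2.$$

This proves (9), and also $|X|+|T|\le\xi/(1-\xi)\le1/3$. If the first reset is at level $j$, then

$$|T_1|\ge\xi^j\,\frac{1-2\xi}{1-\xi},\qquad|T|\le\frac{\xi^j}{1-\xi}.$$

Hence $|T_1|\ge(1-2\xi)|T|$ and $|T_1|\ge\xi^b/2$, which gives both lower bounds on $B-X^2$.

Finally, two sign vectors that first differ at level $j$ give values in (9) that differ by at least $2\xi^j(1-1/3)\ge\xi^b$. ∎

The constant in (8) tends to one as $\xi\to0$. This is why the construction works for every $\gamma<1$, up to the boundary of submodularity.

### Encoding Satisfiability

**Proposition 7.** *Fix $\gamma\in[0,1)$. From a 3-CNF formula one can construct, in polynomial time, an ordered process and a rational $\Gamma>0$ with the following property. If the formula is satisfiable, some deterministic policy has $\Phi_\gamma\ge0$. Otherwise, every deterministic policy has $\Phi_\gamma\le-\Gamma$.*

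*Proof.* Let the formula have $b$ variables and $c$ clauses. Fix a rational $\xi\in(0,1/4]$ with $\gamma'=(1-2\xi)^2>\gamma$, and an integer $C\ge1/(\gamma'-\gamma)$. Since $C\ge\gamma\gamma'/(\gamma'-\gamma)$, we have

$$\gamma(y+z)^2\le\gamma'y^2+Cz^2\quad\text{for all }y,z\in\mathbb R.\tag{10}$$

Set $\eta=\xi^{2b}/(72Cc)$ and $\Gamma=9C\eta^2$.

We read a policy of $F$ without resets as the assignment in which variable $j$ is true when $e_j^+=1$. For each occurrence of a literal of variable $j$, take a separate copy of $F$. Force its level $j$ to be the fold that makes the literal true, by making both actions at each of $u_j^\pm$ equal to the required one. Each copy is ordered and obeys the payoff statements of Lemma 3.

Each clause has two further states. At the first, low enters the copy of its first literal, while high pays $(0,1,0)$ and moves to the second state. There, low enters the copy of its second literal, while high pays $(0,1,0)$ and enters the copy of its third. Because $|X|+|T|\le1/3$ in every copy, both switches satisfy $\Delta T-|\Delta X|\ge1/3$.

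A new root, with zero payoff, enters an unrestricted copy of $F$ with probability $w_0=1-\eta$. It enters the first state of clause $i$ with probability $w_i=\eta/c$. The resulting process is ordered.

Suppose that the formula is satisfiable. Choose a true literal in each clause, and play the satisfying assignment in all the chosen copies and in the unrestricted one. By (9), $B=X^2$, so $\Phi_\gamma=\gamma T^2\ge0$.

Now consider any deterministic policy. Let $(X_0,T_0,B_0)$ be the payoff of the unrestricted copy, and $(X_i,T_i,B_i)$ that of clause $i$. The total payoff $(X,T,B)$ is their weighted average, so

$$B-X^2=\sum_{i=0}^cw_i\big[(B_i-X_i^2)+(X_i-X)^2\big].$$

Since $|T_i|\le3$, we have $T=w_0T_0+z$ with $|z|\le3\eta$. By (10) and (8),

$$\gamma T^2\le w_0(B_0-X_0^2)+9C\eta^2.$$

Combining the last two displays gives

$$\Phi_\gamma\le\Gamma-\frac\eta c\sum_{i=1}^c\big[(B_i-X_i^2)+(X_i-X)^2\big].\tag{11}$$

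All terms in this sum are non-negative. Suppose that the formula is unsatisfiable. If a chosen literal copy has a reset, the sum is at least $\xi^{2b}/4$. Otherwise, each chosen copy plays an assignment that satisfies its own clause, and these assignments cannot all coincide. Two of the $X_i$ then differ by at least $\xi^b$, so the sum is at least $\xi^{2b}/2$. In both cases,

$$\Phi_\gamma\le\Gamma-\frac{\eta\,\xi^{2b}}{4c}=-\Gamma.\qquad∎$$

### The Induced EMRDP

Let $\varphi$ be smooth, computable and not submodular. After renumbering the risks, there is a rational point $\boldsymbol\alpha^\circ>0$ at which the Hessian $H$ has $H_{12}>0$. Concavity gives $H_{11},H_{22}<0$ and $H_{12}^2\le H_{11}H_{22}$. Define

$$\tau_i=|H_{ii}|^{-1/2}\ \ (i=1,2),\qquad\kappa=\tau_1\tau_2H_{12}\in(0,1],\qquad\gamma=\frac{1-\kappa}{1+\kappa}\in[0,1).$$

These constants and $\nabla\varphi(\boldsymbol\alpha^\circ)$ can be approximated to $p$ bits in time polynomial in $p$, using finite differences. Below, constants hidden in $O(\cdot)$ depend only on $\varphi$ and $\boldsymbol\alpha^\circ$.

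**Lemma 4.** *Fix a rational $\beta\in(0,1]$. From an ordered process one can compute an integer $M$ of polynomial bit size with the following property. For every rational $\sigma>0$ with $\sigma M$ below a suitable constant, one can construct in polynomial time a rational two-action instance that has one additional state, has discount factor $\beta$, and satisfies Assumptions 1–4. If a deterministic policy $\pi$ has payoff $(X,T,B)$ in the process, then*

$$\boldsymbol\alpha(\pi)=\boldsymbol\alpha^\circ+\sigma\big(\tau_1(T+X),\tau_2(T-X),0,\dots,0\big)+O(\sigma^2M),\tag{12}$$

$$\mathfrak r(\pi)-\varphi(\boldsymbol\alpha(\pi))=(1+\kappa)\sigma^2\Phi_\gamma(\pi)+O(\sigma^3M^3).\tag{13}$$

*Proof. Dynamics.* Number the states of the process $1,\dots,n-1$ so that every transition decreases the number and the root is $n-1$. Add an absorbing state $0$ with zero payoff. Put $\delta=\beta/2$. Multiply the probability of each transition from $i$ to $i'\ge1$ by $\delta^{i-i'-1}$, and send all remaining probability to state $0$. Call the resulting kernel $\tilde P$.

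Multiply the payoffs at state $i$ by $\delta^{i-n+1}/(1-\delta)$, obtaining vectors $\tilde X,\tilde T,\tilde B\in\mathbb Q^{2n}$. Let $M\ge2^n$ bound the absolute values of their entries. By induction on $i$, the normalized $\delta$-discounted payoff from state $i$ is $\delta^{i-n+1}$ times the original expected total payoff from $i$.

Let $\nu$ give mass $1-\sigma$ to the root and spread the remaining mass uniformly over all states. Set

$$P(s'\mid s,a)=\tfrac12\tilde P(s'\mid s,a)+\tfrac12\nu(s').$$

All transition probabilities are positive, so Assumption 2 holds. Substitution in (1) shows that the occupation measures of $(P,\nu,\beta)$ are those of $(\tilde P,\nu,\delta)$, also when $\beta=1$. The latter are linear in the initial distribution. Therefore

$$(\tilde X^\top\rho^\pi,\ \tilde T^\top\rho^\pi,\ \tilde B^\top\rho^\pi)=(X,T,B)+O(\sigma M).\tag{14}$$

*Risks.* In an acyclic process, a switch at $s$ changes the payoff from any starting state by a non-negative multiple of the change at $s$. Since the process is ordered, both $(\tilde T+\tilde X)^\top\rho^\pi$ and $(\tilde T-\tilde X)^\top\rho^\pi$ weakly increase under every upward switch.

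To make the increase strict, let $D(i,\text{high})=2^i$ and $D(i,\text{low})=0$. Under $\tilde P$, the $\delta$-discounted total of $D$ from state $i$ lies in $[0,2^{i+1}]$. At a state $i\ge1$, the advantage of high over low is thus at least $2^i-\delta2^i>0$. At state $0$ it equals one. Every state has positive occupation, so each upward switch strictly increases $D^\top\rho^\pi$.

Take positive rationals $\tilde\tau_i$ within $\sigma$ of $\tau_i$, and define

$$\begin{aligned}d_1&=\alpha_1^\circ\mathbf 1+\sigma\tilde\tau_1(\tilde T+\tilde X)+\sigma^3D,\\d_2&=\alpha_2^\circ\mathbf 1+\sigma\tilde\tau_2(\tilde T-\tilde X)+\sigma^3D,\\d_i&=\alpha_i^\circ\mathbf 1+\sigma^3D\qquad(i\ge3).\end{aligned}$$

Assumption 4 holds, and (12) follows from (14).

*Reward.* Round the entries of

$$\varphi(\boldsymbol\alpha^\circ)\mathbf 1+\sum_i\partial_i\varphi(\boldsymbol\alpha^\circ)(d_i-\alpha_i^\circ\mathbf 1)-(1+\kappa)\sigma^2\tilde B$$

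to within $\sigma^3$, and call the resulting rational vector $r$. Put $\Delta=\boldsymbol\alpha(\pi)-\boldsymbol\alpha^\circ$. By (12),

$$-\tfrac12\Delta^\top H\Delta=\sigma^2\big[(1+\kappa)X^2+(1-\kappa)T^2\big]+O(\sigma^3M^2).$$

The constant and linear Taylor terms of $\varphi$ cancel against those of the reward, and the cubic remainder is $O(\sigma^3M^3)$. This proves (13). When $\sigma M$ is small, all entries of $r$ and the $d_i$ are positive, which gives Assumption 3.

*Uniqueness.* If a program in Assumption 1 has two optima, then $r$ is orthogonal to an edge of its feasible set. An edge direction is a kernel vector of minimal support of the constraint matrix, and this matrix does not depend on $\boldsymbol\alpha$. By Cramer's rule, the direction can be scaled to an integer vector $z\neq0$ with $\|z\|_\infty\le Z$, for a computable $Z$ of polynomial bit size.

Let $R$ be a common denominator of $r$. Add $(\zeta,\zeta^2,\dots,\zeta^{2n})$ to $r$, where $\zeta=\min\{\sigma^3,1/(4RZ)\}$. The sum $\sum_j\zeta^jz_j$ is non-zero because its first non-zero term dominates the rest. Its absolute value is below $1/R$, so it cannot cancel $r^\top z$, which is a multiple of $1/R$. The perturbed reward thus satisfies Assumption 1, and (13) and Assumption 3 are unaffected. ∎

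**Theorem 8.** *Let $\varphi$ be a smooth, computable aggregator that is not submodular. For every fixed rational $\beta\in(0,1]$, Monotone EMRDP$(\varphi)$ is NP-hard on instances with two actions and discount factor $\beta$.*

*Proof.* Apply Proposition 7 with the constant $\gamma$ defined above, and then Lemma 4. Put $S=(1+\kappa)\sigma^2/\varphi(\boldsymbol\alpha^\circ)$. By (12) and (13), every deterministic policy satisfies

$$J(\pi)=1+S\big(\Phi_\gamma(\pi)+O(\sigma M^3)\big).$$

Choose $\sigma$, of polynomial bit size, so that the error term is at most $\Gamma/4$. Since some deterministic policy is optimal, a satisfiable formula gives $J^*\ge1-S\Gamma/4$, and an unsatisfiable one gives $J^*\le1-3S\Gamma/4$. Take a rational $\varepsilon\in(0,S\Gamma/8]$ of polynomial bit size. Evaluating an $\varepsilon$-optimal policy to accuracy $\varepsilon$ distinguishes the two cases. ∎

### An Unconditional Bound

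In the oracle model of Theorem 6(i), no complexity assumption is needed.

**Theorem 9.** *For every $b\ge1$, there is an instance with $4b+4$ states, two actions and two risks that satisfies Assumptions 1–4 and has the following property. Any deterministic algorithm that finds an optimal policy of this instance for every risk aggregator, given by a value oracle, makes at least $2^b-1$ queries in the worst case.*

*Proof.* Take $\varphi=(\alpha_1\alpha_2)^{1/3}$ and $\boldsymbol\alpha^\circ=(1,1)$. The Hessian there is negative definite, with $\kappa=1/2$ and $\gamma=1/3$. Apply Lemma 4 to $F$ with $\xi=1/5$, so that $(1-2\xi)^2>\gamma$.

Let $E$ be a constant multiple of $\sigma^3M^3$ that bounds the error in (13). By Lemma 3, $\mathfrak r-\varphi(\boldsymbol\alpha)\le E$ at all deterministic policies, and by convexity on all of $\Omega$. There are $2^b$ policies that have no resets and play low at the added state. Each of them has $\mathfrak r-\varphi(\boldsymbol\alpha)\ge-E$.

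For each such policy $\pi$, let $\Lambda_\pi$ be the tangent plane of $\varphi$ at $\boldsymbol\alpha(\pi)$, and define

$$\varphi_\pi=\min\{\varphi,\ \Lambda_\pi-4E\},\qquad U_\pi=\{\boldsymbol\alpha\mid\varphi_\pi(\boldsymbol\alpha)<\varphi(\boldsymbol\alpha)\}.$$

The plane $\Lambda_\pi$ has positive slopes and intercept $\varphi(\boldsymbol\alpha(\pi))/3$. So $\varphi_\pi$ is an aggregator when $\sigma$ is small.

The set $U_\pi$ is convex and contains $\boldsymbol\alpha(\pi)$. Strong concavity near $(1,1)$ bounds its diameter by $O(\sqrt E)=O(\sigma^{3/2}M^{3/2})$. By (12) and Lemma 3, the points $\boldsymbol\alpha(\pi)$ are at least $\sigma\xi^b-O(\sigma^2M)$ apart. For small $\sigma$, the sets $U_\pi$ are therefore disjoint.

Under $\varphi_\pi$, the reward of $\pi$ exceeds its aggregated risk by at least $3E$. For a policy whose risk vector lies outside $U_\pi$, the excess is at most $E$. All denominators tend to one as $\sigma\to0$. Thus, for small $\sigma$, every optimal policy for $\varphi_\pi$ has its risk vector in $U_\pi$.

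Run the algorithm with the oracle $\varphi$. If it makes fewer than $2^b-1$ queries, it misses two sets $U_\pi$ and $U_{\pi'}$. It then returns the same policy for $\varphi_\pi$ and $\varphi_{\pi'}$, and that policy is not optimal for both. ∎

### Comparison with the Walkup–Wets Approach

The algorithm of Zadorojniy, Davidovich, and Osogami (2025) accesses $\varphi$ only through its values. By Theorem 9, it cannot be both correct and polynomial uniformly over aggregators, already for $m=2$. By Theorem 8, fixing the aggregator does not restore the claim unless P = NP. The rational aggregator $\alpha_1\alpha_2/(\alpha_1+\alpha_2)$ is one such case.

Their Corollary 6, which places an optimum at a vertex of the induced triangulation, is unaffected. That triangulation does not depend on the aggregator. In the instance of Theorem 9, each set $U_\pi$ must therefore contain one of its vertices, so it has at least $2^b$ of them. Monotonicity limits the number of policy changes while the prices of all risks rise together. The folding process shows that exponentially many changes can still occur when one risk is traded against another.
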